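# Semantic Separation Without Disjoint Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static analysis is easier to trust when its correctness proof can be read in one sitting. Zhang, Luo, Bielicke, Jun, and Chlipala recently treated $d$-separation as such an analysis and proved it equivalent to *semantic separation*, a deterministic property of causal models. Their proof reroutes paths to make them disjoint and then builds a model with six kinds of nodes. We prove the same theorem in about two pages, with neither step. In one direction, a single model made of OR gates serves for every $d$-connected pair of nodes. In the other, a sequence of repairs traces out an open walk, and a shortest open walk is a path. The proof assumes no earlier results.

## 1 Introduction

A causal diagram is like a program whose function bodies are hidden: we know which variables each node reads, but not what it computes. The $d$-separation test is a static analysis of that program. Zhang et al. [2026] gave the analysis a specification. An experimenter perturbs a node $u$, makes repairs to hold a set $Z$ of nodes at prescribed values, and then inspects a node $v$. Their main theorem says that $u$ and $v$ are $d$-separated given $Z$ exactly when no such experiment can change $v$, whatever the function bodies are.

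For a small example, let two switches $u$ and $v$ feed a circuit $c$, which drives a lamp $z$ that must be held constant. Touching $u$ entitles the experimenter to make a repair upstream of the lamp, and $v$ is upstream of the lamp. The route from the switches to the lamp is irrelevant to this reasoning. It matters only that both switches belong to one set of ancestors.

Our proof rests on two observations of this kind.

1. *Repairs are governed by sets.* The rule for repairs mentions only membership in sets of ancestors. We can therefore use a model that computes an OR over each such set, and overlaps between paths do no harm.
2. *Walks can be joined freely.* If nodes may repeat, we can follow a sequence of repairs without checking for intersections. A standard shortcut removes all repetitions at the end.

We first recall the definitions and state the theorem. After describing what the new argument saves, we prove the two directions in Sections 5 and 6.

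## 2 Background

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a finite DAG, $Z\subseteq\mathcal V$, and $\mathsf{Pa}(w)$ is the set of parents of $w$. Every node counts as a descendant of itself.

A *walk* is a sequence $w_0,\dots,w_n$, with $n\ge0$, in which consecutive nodes are joined by an edge in either direction. A *path* is a walk without repeated nodes. An internal position $i$ is a *collider* if $w_{i-1}\to w_i\leftarrow w_{i+1}$, and a *noncollider* otherwise. These terms refer to positions, so a repeated node can have both roles.

**Definition 2.1.** A walk is **open** if every noncollider lies outside $Z$ and every collider has a descendant in $Z$. Two nodes are **$d$-connected given $Z$** if an open path joins them, and **$d$-separated given $Z$** otherwise.

## 3 The Semantic Characterization of Separation

The definitions and the theorem in this section are those of Zhang et al. [2026, Section 3].

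### 3.1 Function-Based Semantics

Values come from a set $\mathcal X$ with at least two elements. A *graph function* $f$ gives each node a function that computes its value from its own *unobserved term* and its parents' values. Given an assignment $U:\mathcal V\to\mathcal X$ of unobserved terms, evaluation in topological order produces a value $f_U(w)$ at each node $w$. For prescribed values $A_Z:Z\to\mathcal X$, we say that $U$ *properly conditions on $Z$* if $f_U(z)=A_Z(z)$ for all $z\in Z$.

### 3.2 Defining Semantic Separation

**Definition 3.1.** The set $\mathsf{Anc}^*(w)$ of **unblocked ancestors** of $w$ consists of $w$ and every node that starts a directed path to $w$ on which all nodes other than $w$ lie outside $Z$.

Directly from the definition, we have

$$\mathsf{Anc}^*(w)=\{w\}\cup\bigcup_{p\in\mathsf{Pa}(w)\setminus Z}\mathsf{Anc}^*(p),\tag{3.1}$$

$$a\in\mathsf{Anc}^*(w)\ \Longrightarrow\ \mathsf{Anc}^*(a)\subseteq\mathsf{Anc}^*(w).\tag{3.2}$$

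**Definition 3.2.** Take a graph function $f$, values $\alpha,\beta$, and prescribed values $A_Z$. For assignments $U_0,\dots,U_\ell$, write $D_i=\{a: U_i(a)\ne U_{i-1}(a)\}$. We call the sequence a **run** at $u$ if the following hold.

1. *Initialization.* $f_{U_0}(u)=\alpha$, and $U_0$ properly conditions on $Z$.
2. *Catalyst update.* $f_{U_1}(u)=\beta$, and $D_1\subseteq\mathsf{Anc}^*(u)$.
3. *Reparative propagation.* For $2\le i\le\ell$ and each $a\in D_i$, there is a $z\in Z$ such that $\mathsf{Anc}^*(z)$ contains $a$ and meets $D_{i-1}$.
4. *Termination.* $1\le\ell\le|\mathcal V|+1$.
5. *Restored conditioning.* $f_{U_\ell}(u)=\beta$, and $U_\ell$ properly conditions on $Z$.

Nodes $u$ and $v$ are **semantically separated given $Z$** if $f_{U_0}(v)=f_{U_\ell}(v)$ for all $f,\alpha,\beta,A_Z$ and every run at $u$.

### 3.3 Semantic Separation $\Longleftrightarrow$ $d$-Separation

**Theorem 3.3** (Zhang et al. [2026, Theorem 3.7]). *Let $u$ and $v$ be distinct nodes outside $Z$. Then $u$ and $v$ are semantically separated given $Z$ if and only if they are $d$-separated given $Z$.*

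From now on, $u$ and $v$ are distinct nodes outside $Z$.

## 4 Advantages of the New Proof

The table compares the two arguments. Appendix letters refer to Zhang et al.

| Task | Original proof | This proof |
|---|---|---|
| Prepare the open path | Reroute until the paths from colliders to $Z$ avoid it and each other (C) | Not needed |
| Build the model | Six classes of nodes, depending on the path (D, E) | OR gates outside $Z$, constants on $Z$ |
| Build the run | Change the path's sources in order (F) | The same |
| Follow a change to $v$ | Track affected nodes through subsequences of the run (G, H) | One induction on nodes, one on steps |
| Obtain a path | Analyze intersections at each concatenation (G, I) | Take a shortest walk, once |

Because our model does not depend on the path, we also learn that the quantifier over all graph functions can be eliminated.

**Corollary 4.1.** *Fix $\mathcal G$, $Z$, $A_Z$, and $\alpha\ne\beta$. There is one graph function such that, for all $u$ and $v$, semantic separation holds exactly when no run at $u$ for that function changes $v$.*

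*Proof.* If semantic separation fails, the nodes are $d$-connected by Theorem 3.3, and Section 5 gives a run for $f^{\mathsf{or}}$ that changes $v$. The converse holds by definition. ∎

Condition 3 permits a repair at $z$ once an unobserved term in $\mathsf{Anc}^*(z)$ has changed, whether or not the value of $z$ has moved. Our OR model uses this freedom. Appendix A shows that disjoint paths remain unnecessary if we also demand that each repair fix an actual violation. That appendix is not needed for Theorem 3.3.

## 5 Forward Direction: Semantic Separation Implies $d$-Separation

We assume that $u$ and $v$ are $d$-connected and construct a run that changes $v$.

### 5.1 Constructing a Function to Detect Changes

Fix any $A_Z$ and any $\alpha\ne\beta$. Give each $z\in Z$ the constant value $A_Z(z)$. For $w\notin Z$, set

$$f^{\mathsf{or}}_U(w)=\begin{cases}\beta&\text{if }U(w)=\beta\text{ or }f^{\mathsf{or}}_U(p)=\beta\text{ for some }p\in\mathsf{Pa}(w)\setminus Z,\\ \alpha&\text{otherwise.}\end{cases}$$

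Every assignment properly conditions on $Z$. By (3.1) and induction in topological order, every $w\notin Z$ satisfies

$$f^{\mathsf{or}}_U(w)=\beta\iff U(a)=\beta\text{ for some }a\in\mathsf{Anc}^*(w).\tag{5.1}$$

### 5.2 The Sequence of Assignments

**Lemma 5.1.** *If $u$ and $v$ are $d$-connected given $Z$, there are distinct nodes $s_1,\dots,s_\ell$, with $\ell\ge1$, and nodes $z_1,\dots,z_{\ell-1}\in Z$, not necessarily distinct, such that*

$$s_1\in\mathsf{Anc}^*(u),\qquad s_i,s_{i+1}\in\mathsf{Anc}^*(z_i)\ \ (1\le i<\ell),\qquad s_\ell\in\mathsf{Anc}^*(v).$$

*Proof.* Cut an open path from $c_0=u$ to $c_\ell=v$ at its colliders $c_1,\dots,c_{\ell-1}$. The $i$th piece has at least one edge and no internal collider, so it has the form

$$c_{i-1}\leftarrow\cdots\leftarrow s_i\to\cdots\to c_i,$$

where one arm may have length zero. The tail of any edge of the path is $u$, $v$, or a noncollider, so it lies outside $Z$. Hence $s_i\in\mathsf{Anc}^*(c_{i-1})\cap\mathsf{Anc}^*(c_i)$. The $s_i$ are distinct, since each is such a tail and different pieces share only colliders.

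For $1\le i<\ell$, let $z_i$ be a nearest descendant of $c_i$ in $Z$. Then $c_i\in\mathsf{Anc}^*(z_i)$, and (3.2) gives $s_i,s_{i+1}\in\mathsf{Anc}^*(z_i)$. ∎

*Proof of Theorem 3.3 (Forward).* For $0\le i\le\ell$, let $U_i$ equal $\beta$ on $\{s_1,\dots,s_i\}$ and $\alpha$ elsewhere. Since the $s_i$ are distinct, $D_i=\{s_i\}$ and $\ell\le|\mathcal V|$. Thus Condition 4 holds, and Condition 3 holds at step $i$ with $z=z_{i-1}$.

Since $s_1\in\mathsf{Anc}^*(u)$, (5.1) shows that $u$ has value $\alpha$ under $U_0$ and value $\beta$ from $U_1$ on. Proper conditioning is automatic, so Conditions 1, 2, and 5 hold.

Finally, $s_\ell\in\mathsf{Anc}^*(v)$, so (5.1) gives $f^{\mathsf{or}}_{U_0}(v)=\alpha\ne\beta=f^{\mathsf{or}}_{U_\ell}(v)$. ∎

## 6 Backward Direction: $d$-Separation Implies Semantic Separation

We now fix a run at $u$, for an arbitrary graph function $f$, with $f_{U_0}(v)\ne f_{U_\ell}(v)$. From it we obtain an open walk and then an open path.

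### 6.1 Locating the Change

**Lemma 6.1.** *If $f_{U_0}(w)\ne f_{U_\ell}(w)$, then $\mathsf{Anc}^*(w)$ meets some $D_i$.*

*Proof.* Use induction in topological order. If $U_0(w)\ne U_\ell(w)$, then $w$ itself lies in some $D_i$. Otherwise some parent $p$ has $f_{U_0}(p)\ne f_{U_\ell}(p)$. Conditions 1 and 5 force $p\notin Z$, so the induction hypothesis and (3.1) finish the proof. ∎

### 6.2 From Repairs to Walks

**Lemma 6.2.** *If $\mathsf{Anc}^*(w)$ meets $D_i$, there is an open walk from $u$ to $w$ which, when $w\in Z$, ends with an edge into $w$.*

*Proof.* Use induction on $i$, and take $a\in\mathsf{Anc}^*(w)\cap D_i$. We first find a node $x$ with $a\in\mathsf{Anc}^*(x)$ that already has a walk of the required kind.

- If $i=1$, Condition 2 lets us take $x=u$, with the walk of length zero.
- If $i\ge2$, Condition 3 supplies $x\in Z$ such that $\mathsf{Anc}^*(x)$ contains $a$ and meets $D_{i-1}$. The induction hypothesis supplies the walk.

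If $x=w$, we are done. Otherwise $a$ differs from at least one of $x$ and $w$, so $a\notin Z$. The directed paths of Definition 3.1 form a walk

$$x\leftarrow\cdots\leftarrow a\to\cdots\to w$$

whose internal positions are all noncolliders outside $Z$. An endpoint that lies in $Z$ differs from $a$, so the edge there points into it.

Append this walk to the walk from $u$ to $x$. If $i=1$, the junction is the starting point and needs no check. If $i\ge2$, it is a collider at $x\in Z$. In both cases the result is open and ends as required. ∎

### 6.3 From Walks to Paths

In the example of Section 1, this construction yields $u\to c\to z\leftarrow c\leftarrow v$. Cutting out the loop leaves the open path $u\to c\leftarrow v$. The following standard lemma says that such cuts are always safe.

**Lemma 6.3.** *A shortest open walk from $u$ to $v$ is a path.*

*Proof.* Suppose that an open walk $w_0,\dots,w_n$ has $w_i=w_j=x$ with $i<j$. We show that the shorter walk $w_0,\dots,w_i,w_{j+1},\dots,w_n$ is open. Only the splice at $x$ needs checking, and only when $0<i$ and $j<n$.

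If the splice is a noncollider, one of its edges points away from $x$. Then position $i$ or $j$ was a noncollider in the original walk, so $x\notin Z$.

If the splice is a collider, then $w_{i-1}\to w_i$ and $w_j\leftarrow w_{j+1}$. Let $k\ge i$ be least with $w_k\leftarrow w_{k+1}$. Then

$$w_{i-1}\to w_i\to\cdots\to w_k\leftarrow w_{k+1},$$

so $w_k$ is a descendant of $x$ and a collider of the original walk. It has a descendant in $Z$, and therefore so does $x$. ∎

*Proof of Theorem 3.3 (Backward).* By Lemma 6.1, $\mathsf{Anc}^*(v)$ meets some $D_i$. Lemma 6.2 gives an open walk from $u$ to $v$, and Lemma 6.3 gives an open path. Hence $u$ and $v$ are $d$-connected given $Z$. ∎

## 7 Related Work

The closest work is that of Zhang et al. [2026], whose proof is the only earlier proof of Theorem 3.3 that we know. We keep two of their ideas. The first is to change the sources of a path one at a time, and our Lemma 5.1 corresponds to their Lemmas F.1 and F.2. The second is to trace a changed value to an unblocked ancestor, as in their Lemma 6.1. Our contributions are the path-independent OR model and the single induction that turns a run into a walk.

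### 7.1 Completeness of $d$-Separation

Geiger and Pearl [1988] proved probabilistic completeness by joining each collider to its nearest descendant in $Z$, a choice we also make. They obtain disjoint descendant paths by minimizing the number of colliders. Importing that argument would shorten the proof of Zhang et al., but it would leave two rerouting arguments and a path-dependent model to verify. Section 5 needs neither. The minimal choice in our appendix is in the spirit of Geiger and Pearl, and parity at a collider is a familiar device that also appears in Example 3.5 of Zhang et al.

### 7.2 Walks and Ancestor Sets

Describing $d$-connection by walks is well established, notably through the Bayes-Ball algorithm of Shachter [1998]. Lemma 6.3 is known; see, for example, Forré and Mooij [2017, Remark 2.1.5]. We prove it to keep the argument self-contained.

The chain of overlapping ancestor sets in Lemma 5.1 is a relative of the moral-graph criterion of Lauritzen et al. [1990]. In a different semantics, Garrabrant et al. [2024] characterize $d$-separation by disjointness of sets of background variables.

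## 8 Limitations and Future Work

Our proof has not been machine-checked. The original has, and part of its length comes from that effort. The savings listed in Section 4 are nevertheless mathematical ones, so we expect them to carry over to Rocq. A port would need to classify colliders by position in a walk, and it could omit the theory of disjoint descendant paths.

## A Forcing the Repairs

The model of Zhang et al. has a property that their theorem does not ask for: proper conditioning forces $u$ and $v$ to agree. We recover it here, again using only ancestor sets.

**Proposition A.1.** *Let $u$ and $v$ be $d$-connected given $Z$. For any $A_Z$ and $\alpha\ne\beta$, there are a graph function $f$ and a run $U_0,\dots,U_\ell$ at $u$ with the following properties.*

1. *$f_U(u)=f_U(v)$ whenever $U$ properly conditions on $Z$.*
2. *For $1\le i<\ell$, exactly one node of $Z$ has the wrong value under $U_i$. The next step restores it by changing the unobserved term of one of its unblocked ancestors.*

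*Proof.* Choose nodes satisfying the conclusion of Lemma 5.1 with $\ell$ as small as possible. Put $S=\{s_1,\dots,s_\ell\}$ and $S(w)=S\cap\mathsf{Anc}^*(w)$. Then

$$S(u)=\{s_1\},\qquad S(z_i)=\{s_i,s_{i+1}\},\qquad S(v)=\{s_\ell\}.$$

Otherwise we could delete, respectively, a prefix of the sequence, the stretch between two nonconsecutive members of $S(z_i)$, or a suffix. In particular, the $z_i$ are distinct.

Let $b_U(w)$ be $1$ if $U(w)=\beta$ and $0$ otherwise, and put $\pi_U(w)=\sum_{s\in S(w)}b_U(s)\bmod2$. By (3.1), $S(w)$ is the union of $S\cap\{w\}$ and the sets $S(p)$ for $p\in\mathsf{Pa}(w)\setminus Z$. If $|S(w)|\le2$, then $S(w)$ is one of these sets or a disjoint union of two of them. In that case $\pi_U(w)$ is a fixed sum modulo 2 of at most two of the bits $b_U(w)$ and $\pi_U(p)$, and each such parent also has $|S(p)|\le2$.

We can therefore define node functions in topological order as follows.

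- A node $w\notin Z$ with $|S(w)|\le2$ outputs $\beta$ if $\pi_U(w)=1$, and $\alpha$ otherwise.
- The node $z_i$ outputs $A_Z(z_i)$ if $\pi_U(z_i)=0$, and a different value otherwise.
- All remaining nodes are constant, with their prescribed values if they lie in $Z$.

Now $U$ properly conditions on $Z$ exactly when $b_U(s_1)=\dots=b_U(s_\ell)$. The values of $u$ and $v$ encode the first and last of these bits, which proves (1).

The assignments of Section 5.2 still form a run: the sets $D_i$ and the values of $u$ are as before, and all the bits agree under $U_0$ and under $U_\ell$. For $1\le i<\ell$, the only consecutive bits that disagree under $U_i$ are those of $s_i$ and $s_{i+1}$. Thus $z_i$ alone has the wrong value, and changing the term of $s_{i+1}\in\mathsf{Anc}^*(z_i)$ restores it. This proves (2). ∎
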